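# Exact regret constants for bandits with a costly causal abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causally abstracted multi-armed bandit (CAMAB), a learner may buy samples from a coarse model before acting in a detailed one. The AT-UCB algorithm of Dyer et al. (2025) has a regret bound for this problem, but its sample budget must be tuned using unknown reward gaps, and no lower bound accompanies it. We determine the leading constants of regret that can be achieved. We give an algorithm, AP-UCB, with a finite-time bound for subgaussian rewards, and a lower bound that matches its leading constant on every Gaussian instance. Without knowing any gap, AP-UCB has a leading constant at most half that of the optimally tuned AT-UCB bound on every instance, and the improvement can be an unbounded factor. We also determine, up to a universal constant, the worst-case price of having to buy the abstract samples first.

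## 1 Introduction

A cheap simulator can rule out interventions before they are tried in an expensive one. Its user must decide how many runs to pay for and how to use them afterwards. The first decision is difficult because the value of a run depends on the best reward of the expensive model, which has not yet been observed.

Dyer et al. (2025) study this problem in the CAMAB framework of Zennaro et al. (2024). Their algorithm samples the abstract arms uniformly, discards those below a threshold, and runs UCB on the remaining base arms. We work in the same setting and propose *abstraction-pooling UCB* (AP-UCB). We prove:

1. a finite-time regret bound for arbitrary abstract budgets (Proposition 2);
2. a matching lower bound, which identifies the achievable leading constants for each abstract model (Proposition 3);
3. an improvement on the leading constant of AT-UCB on every instance, without knowledge of the gaps (Proposition 4);
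4. the optimal order of the competitive ratio against the best budget in hindsight (Proposition 5);
5. a trade-off, tight within a factor of two, for a learner who distrusts the stated abstraction error (Proposition 6).

**Related Work.** The closest sharp result is due to Prevost et al. (2025). They obtain the exact Gaussian constant when each arm has its own biased source, whose samples are free and given in advance. Gore and Chaporkar (2025) study clusters of known width without an auxiliary source, and their algorithm matches their lower bound on some instances but not all. Here a source is shared by a cluster, its samples cost money, and the learner chooses how many to draw. Our leading term contains the Gaussian forms of both earlier constants as special cases. Appendix A discusses other work and the ideas we borrow.

## 2 Background

A causal multi-armed bandit (CMAB) consists of a structural causal model, a reward variable and a finite set of interventions, called arms.

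**Definition 1 (CAMAB).** A CAMAB consists of a base CMAB with $k$ arms $\mathcal A$ and reward $Y$, an abstract CMAB with $k'$ arms $\mathcal A'$ and reward $Y'$, and an abstraction $\boldsymbol\alpha=(\tau,\omega)$. The map $\tau$ acts on outcomes and $\omega:\mathcal A\to\mathcal A'$ acts on arms. The interventional consistency error and the reward discrepancy are
$$e(\boldsymbol\alpha)=\max_a W_2\big(\tau(P(Y|a)),P(Y'|\omega(a))\big),\qquad s(\boldsymbol\alpha)=\max_a W_2\big(P(Y|a),\tau(P(Y|a))\big).$$

Let $\mu_a$ and $\nu_j$ be the base and abstract means, and let $a_1$ be an optimal base arm. Put $\mu^*=\mu_{a_1}$, $\Delta_a=\mu^*-\mu_a$, $\Delta_{\max}=\max_a\Delta_a$ and $\Delta'_j=\max_i\nu_i-\nu_j$. We call $\mathcal A_j=\omega^{-1}(j)$ a *cluster* and write $m_j=|\mathcal A_j|$.

By Zennaro et al. (2024, Proposition 4.1), every $\eta\ge e(\boldsymbol\alpha)+s(\boldsymbol\alpha)$ satisfies
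$$|\mu_a-\nu_{\omega(a)}|\le\eta\qquad\text{for all }a\in\mathcal A.\tag{1}$$

**Assumption 1.** Rewards are independent across pulls and 1-subgaussian about their means, and $\omega$ is onto. The learner knows $\omega$, the horizon $n\ge3$, the cost $C>0$ of an abstract pull, and some $\eta>0$ satisfying (1).

**Definition 2 (Cumulative regret).** A policy first makes an adaptively chosen, almost surely finite number $n'$ of abstract pulls. It then pulls base arms $a^{(1)},\dots,a^{(n)}$. Its regret is $\mathcal R_n=\mathbb E[Cn'+\sum_{t=1}^n\Delta_{a^{(t)}}]$.

A *Gaussian instance* has unit-variance Gaussian rewards with means satisfying (1). Each arises from a CAMAB with $e(\boldsymbol\alpha)+s(\boldsymbol\alpha)\le\eta$: use one treatment variable per model, add Gaussian noise to the mean, and let $\tau$ be the identity on rewards. A policy is *consistent* if $\mathcal R_n=o(n^\theta)$ for every $\theta>0$ on every Gaussian instance.

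We recall the result to be improved. Let $\eta=e(\boldsymbol\alpha)+s(\boldsymbol\alpha)$ and
$$\mathcal D=\{j:\Delta'_j>2\eta\},\qquad S_j=\sum_{a\in\mathcal A_j}\Delta_a,\qquad H_j=\sum_{a\in\mathcal A_j:\,\Delta_a>0}\frac1{\Delta_a}.$$
Dyer et al. (2025, Proposition 2) show that AT-UCB satisfies
$$\mathcal R_n\le Cn'+\sum_{j\notin\mathcal D}(3S_j+16H_j\log n)+2\Delta_{\max},\tag{2}$$
provided that
$$n'\ge4k'\log(nk')\max\Big\{(2\eta-\Delta'_{\omega(a_1)})^{-2},\ \max_{j\in\mathcal D}(\Delta'_j-2\eta)^{-2}\Big\}.\tag{3}$$

## 3 Methods and theory

Suppose that an arm $a\in\mathcal A_j$ had mean $\mu^*$. Then (1) would force $\nu_j\ge\mu^*-\eta$, and $\mu_b\ge\mu^*-2\eta$ for all $b\in\mathcal A_j$. Evidence against $a$ can therefore come from $a$ itself, from its abstract arm, or from the rest of its cluster. To quantify this, put
$$g_j=(\mu^*-\eta-\nu_j)_+,\qquad \eta_{ab}=2\eta\,\mathbf 1\{a\ne b\}.$$
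For $z\in[0,\infty)^{\mathcal A_j}$, define the linear program
$$L(z)=\min_{w\ge0}\Big\{\sum_{b\in\mathcal A_j}w_bz_b:\ \sum_{b\in\mathcal A_j}w_b(z_b-\eta_{ab})_+^2\ge2\ \text{ for all }a\in\mathcal A_j\text{ with }z_a>0\Big\}.\tag{4}$$
Let $L_j=L((\Delta_b)_{b\in\mathcal A_j})$. This is the Gaussian form of the program of Gore and Chaporkar (2025).

**Proposition 1.** For every $j$ the following hold.

1. $(\Delta'_j-2\eta)_+\le g_j\le\Delta'_j$, and $g_j\le\Delta_a\le\Delta'_j+2\eta$ for all $a\in\mathcal A_j$.
2. $L_j\le2H_j$. Equality holds if all gaps in $\mathcal A_j$ are at most $2\eta$, in particular if $\mathcal A_j$ contains an optimal arm.
3. If $\mathcal A_j$ contains a suboptimal arm, then $L_j\ge2/(\Delta'_j+2\eta)$. If some $b\in\mathcal A_j$ has $\Delta_b>2\eta$, then $L_j\le2\Delta_b/(\Delta_b-2\eta)^2$.

Abstract samples lower the right-hand sides of all constraints in (4) by the same amount. They change how much a cluster should be explored, but not the best proportions within it. AP-UCB estimates these proportions once and lets an optimistic index decide the amount. Its parameters are
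$$\ell=\log n,\quad p=\lceil\ell^{2/3}\rceil,\quad\lambda=2\log(4k\ell),\quad r=\sqrt{2\lambda/p},\quad\beta=2\ell+6\log\ell+10.$$

**Groups.** A *group* is a set $G\subseteq\mathcal A_j$ with weights $w_b\ge0$, scores $d_{ab}\ge0$ and a *level* $s$, initially $0$. There are two kinds.

- A *solo* group is $\{a\}$, with $w_a=d_{aa}=1$.
- The *pooled* group for a positive vector $z$ is $\mathcal A_j$, with $w$ a minimizer in (4) and $d_{ab}=(z_b-\eta_{ab})_+$.

To *advance* a group, replace $s$ by $\max\{1,(1+1/\ell)s\}$, and pull each $b\in G$ until the group holds $\lceil sw_b\rceil$ rewards of $b$. A group uses only the rewards it has collected itself. Their averages are denoted $\hat\mu_b$.

**Indices.** Let $\hat\nu_j$ be the average of $N_j$ abstract rewards. For an arm $a$ in a group $G\subseteq\mathcal A_j$, set
$$Z'_j(q)=\sqrt{N_j}\,(q-\eta-\hat\nu_j),\qquad Z_a(q)=\frac{\sqrt s\sum_{b\in G}w_bd_{ab}(q-\eta_{ab}-\hat\mu_b)}{\big(\sum_{b\in G}w_bd_{ab}^2\big)^{1/2}}.$$
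Terms with $w_b=0$ are omitted. We take $Z'_j=0$ if $N_j=0$, and $Z_a=0$ if $a$ has no group or $s=0$. Define
$$V_j=\sup\{q:Z'_j(q)\le\sqrt{2\ell}\},\qquad U_a=\sup\{q\le V_j:\ Z'_j(q)_+^2+Z_a(q)_+^2\le\beta\}.$$
To *pilot* a cluster is to pull each of its arms $p$ times and record the averages $\tilde\mu_b$.

> **Algorithm 1: AP-UCB.** Input: $n$, $\eta$ and budgets $N_j\ge0$. Stop as soon as $n$ base pulls have been made. Break ties by a fixed rule.
>
> 1. Pull each abstract arm $j$ exactly $N_j$ times and compute $V_j$.
> 2. Order the clusters by decreasing $V_j$ and pilot the first. Continue in this order while the next cluster has $V_j\ge M+r$, where $M$ is the largest pilot average so far. Then freeze $M$.
> 3. Repeatedly select an arm $a$ maximizing $U_a$, put $j=\omega(a)$, and do the first of the following that applies.
>    - If $a$ has no group, pilot $\mathcal A_j$ unless this was already done, and set $z_b=M-\tilde\mu_b-2r$ for $b\in\mathcal A_j$. If $\min_bz_b\ge4r$, form the pooled group for $z$. Otherwise split $\mathcal A_j$ into solo groups.
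>    - If $a$ is in a pooled group of level at least $2\ell$, *dissolve* it into new solo groups.
>    - Advance the group of $a$.

The budgets can be chosen from data. A *plan* is a continuous map $X:\mathbb R^{k'}\to[0,\infty)^{k'}$. AP-UCB *with plan $X$* first pulls each abstract arm $p$ times to obtain averages $\tilde\nu$. It then runs Algorithm 1 on fresh samples with $N_j=\lceil\ell\min\{X_j(\tilde\nu),\ell\}\rceil$.

### 3.1 Regret analysis

All proofs are in Appendix B. The letter $c$ denotes a universal constant whose value may change from line to line. Our first bound needs no condition such as (3).

**Proposition 2 (Finite-time bound).** For all budgets $N_j\ge0$, Algorithm 1 satisfies
$$\mathcal R_n\le\sum_j\Big[CN_j+L_j\Big(\log n-\frac{N_jg_j^2}2\Big)_+\Big]+c\sum_j\pi_jQ_j+4\Delta_{\max},$$
where
$$\pi_j=\exp\Big(-\tfrac12\big(g_j\sqrt{N_j}-\sqrt{2\ell}\big)_+^2\Big),\qquad Q_j=\ell^{2/3}S_j+H_j\big(\lambda+\sqrt{\ell\lambda}+\ell\min\{1,rH_j\}\big).$$

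On a fixed instance $Q_j=O(\ell^{2/3}\sqrt{\log\ell})$, uniformly in the budgets. With the uniform budget (3), a cluster in $\mathcal D$ contributes no leading base regret and has $\pi_j\le n^{-1/6}$.

For $x\in[0,\infty)^{k'}$, define
$$F(x;\mu,\nu)=\sum_j\Big[Cx_j+L_j\Big(1-\frac{x_jg_j^2}2\Big)_+\Big].$$
Our main result says that these are exactly the achievable leading constants.

**Proposition 3 (Exact constants).**

(a) AP-UCB with any plan $X$ satisfies, on every instance,
$$\limsup_{n\to\infty}\frac{\mathcal R_n}{\log n}\le F(X(\nu);\mu,\nu).$$
On Gaussian instances the limit exists and equals the right-hand side.

(b) For every consistent policy and every $\nu$, there is a single $x\in[0,\infty)^{k'}$ such that
$$\limsup_{n\to\infty}\frac{\mathcal R_n}{\log n}\ge F(x;\mu,\nu)$$
on all Gaussian instances with abstract means $\nu$.

Constant plans are allowed in (a). Hence, for each $\nu$, any consistent policy is matched or beaten by one version of AP-UCB on all compatible Gaussian base models at once. No uniqueness is assumed, either of the optimal arm or of the solution to (4).

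It remains to choose a plan. The first choice improves on (2) everywhere.

**Proposition 4 (Comparison with AT-UCB).** Let $\delta_j=(\Delta'_j-2\eta)_+$, viewed as a function of $\nu$. With the plan $X_j=2\delta_j/\max\{\delta_j,C/m_j\}^3$, AP-UCB satisfies
$$\limsup_{n\to\infty}\frac{\mathcal R_n}{\log n}\le\sum_{j\in\mathcal D}\frac{2C}{\delta_j^2}+\sum_{j\notin\mathcal D}L_j.$$

Under (3), the coefficient of $\log n$ in (2) is at least $4Ck'\max_{j\in\mathcal D}\delta_j^{-2}+16\sum_{j\notin\mathcal D}H_j$. Proposition 4 gains a factor of at least two on the first term and at least eight on the second. The plan is evaluated at $\tilde\nu$, so no gap has to be known.

### 3.2 The price of sampling the abstract model first

The best budget in hindsight gives
$$F^*(\mu,\nu)=\min_xF(x;\mu,\nu)=\sum_j\min\{L_j,\,2C/g_j^2\},$$
with $2C/0=\infty$. The minimizer depends on $\mu^*$, which is unknown when the samples are bought. For an integer $m\ge1$, put
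$$\kappa=\frac C\eta,\qquad\gamma=\Big(\frac{\kappa\max\{1,\kappa\}}m\Big)^{1/3},\qquad\Gamma=1+\frac m\kappa\min\{1,\gamma\}.$$

**Proposition 5 (Optimal competitive ratio).**

(a) If all clusters have at most $m$ arms, there is an explicit plan for which AP-UCB has $\limsup\mathcal R_n/\log n\le136\,\Gamma F^*$ on every instance with a unique optimal arm.

(b) With two clusters, of sizes $1$ and $m$, every consistent policy has $\limsup\mathcal R_n/\log n\ge\Gamma F^*/3>0$ on some Gaussian instance with a unique optimal arm.

The optimal worst-case ratio therefore has four regimes.

| Relative cost | $\kappa\le1$ | $1\le\kappa\le\sqrt m$ | $\sqrt m\le\kappa\le m$ | $\kappa\ge m$ |
|---|---|---|---|---|
| Order of the ratio | $(m/\kappa)^{2/3}$ | $m^{2/3}\kappa^{-1/3}$ | $m/\kappa$ | $1$ |

### 3.3 An unreliable error bound

Like (2), the results above require a valid $\eta$. Protection against an invalid one is possible at a cost.

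**Proposition 6.** Fix $\theta\in(0,1)$ and let $H=\sum_jH_j$.

(a) For every plan $X$, a variant of AP-UCB has $\mathcal R_n=O(n^{1-\theta})$ whether or not (1) holds. When (1) holds, it has $\limsup\mathcal R_n/\log n\le F(X(\nu);\mu,\nu)+2\theta H$.

(b) Suppose a consistent policy has $\mathcal R_n=O(n^{1-\theta})$ for all unit-variance Gaussian rewards, whether or not (1) holds. Then on Gaussian instances $\limsup\mathcal R_n/\log n\ge\max\{F(x;\mu,\nu),2\theta H\}$, with $x$ as in Proposition 3(b).

## 4 Examples

Take $\eta=C=1$, $\nu=(0,-2)$ and $\mathcal A_1=\{a_1\}$, and let $\mathcal A_2$ consist of $m$ arms with a common mean $u$. The table lists coefficients of $\log n$, computed from the formulas above.

| $(\mu^*,u)$ | $g_2$ | Bound (2), best $n'$ | Plan of Prop. 4 | Plan of Prop. 5 | $F^*$ |
|---|---|---|---|---|---|
| $(1,-3)$ | $2$ | $2+4m$ | $2m/(m+3)$ | $2m^{2/3}$ | $1/2$ |
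| $(1,-1)$ | $2$ | $2+8m$ | $m$ | $2m^{2/3}$ | $1/2$ |
| $(m^{-1/3}-1,-1)$ | $m^{-1/3}$ | $2+16m^{4/3}$ | $2m^{4/3}$ | $2m^{2/3}$ | $2m^{2/3}$ |

The plan of Proposition 4 has $X(\nu)=0$ here, so its column is $L_2$. In the first row, pooling alone improves (2) by a factor of order $m$. All three rows share one abstract model, so a policy must make the same purchase in each. This is the obstruction behind Proposition 5(b).

## 5 Conclusion

For each abstract model, the achievable leading constants of regret are described by the function $F$, and AP-UCB attains them. It removes the gap-dependent tuning of AT-UCB and improves the leading constant of its bound on every instance. The loss from buying abstract samples in advance has worst-case order $\Gamma$. Appendix C lists what remains open.

## A Further literature review

**Biased auxiliary data.** Capping an index by a bias-corrected auxiliary confidence bound appears in Kandasamy et al. (2016) and Cheung and Lyu (2024). The latter also show that auxiliary data cannot be exploited safely without information on the bias.

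Adding source and target evidence inside one index is the idea of KL-UCB-Transfer (Prevost et al., 2025). For singleton clusters, the leading base-regret term of Proposition 2 is theirs, and our Lemma 5 refines their Lemma 2. Summing their expression over a cluster gives $2H_j$ where we have $L_j$, which can be smaller by a factor of order $m_j$.

Prevost et al. (2026) allow source data collected by an unknown adaptive policy. Hou et al. (2026) let the learner control a preliminary phase, which has a given length and yields free, unbiased samples.

**Structured bandits.** Our change of measure follows Graves and Lai (1997), and the perturbation of a cluster follows Gore and Chaporkar (2025). Estimating an allocation from a pilot, with a fallback in case of error, follows Lattimore and Szepesvári (2017).

General methods such as that of Combes et al. (2017) attain Graves–Lai constants under regularity conditions when all actions remain available throughout. They do not apply here, because abstract pulls must come first. Indeed, Proposition 5(b) shows that the corresponding constant $F^*$ is in general unattainable.

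The exchange between $\theta\log n$ exploration and $n^{1-\theta}$ regret in Proposition 6 is known for ordinary bandits (Salomon et al., 2013).

## B Further mathematical results and proofs

### B.1 The linear program

*Proof of Proposition 1.* By (1) and surjectivity, $|\mu^*-\max_i\nu_i|\le\eta$. Combining this with (1) gives part 1.

The vector with $w_a=2/z_a^2$ for $z_a>0$, and zero elsewhere, is feasible in (4). Hence
$$L(z)\le2\sum_{a:\,z_a>0}1/z_a.\tag{5}$$
If all $z_b\le2\eta$, the terms with $b\ne a$ vanish and this vector is optimal. Means within a cluster differ by at most $2\eta$, so part 2 follows.

For part 3, any constraint gives $2\le\sum_bw_b\Delta_b^2\le(\Delta'_j+2\eta)\sum_bw_b\Delta_b$. If $\Delta_b>2\eta$, then weight $2/(\Delta_b-2\eta)^2$ on $b$ alone is feasible. ∎

The next lemma controls the effect of estimating the gaps. Put
$$P_j=L_j+32H_j\min\{1,4rH_j\}\le34H_j.$$

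**Lemma 1.** Suppose $\Delta_b-4r\le z_b\le\Delta_b$ for all $b\in\mathcal A_j$. If $\min_bz_b<4r$, then $2H_j\le P_j$. Otherwise, every minimizer $w$ for $L(z)$ satisfies $\sum_bw_b\Delta_b\le P_j$.

*Proof.* Let $u=4rH_j$. In the first case, either $\mathcal A_j$ contains an optimal arm and $2H_j=L_j$, or some gap lies in $(0,8r)$ and $u>1/2$. Either way $2H_j\le P_j$.

In the second case $z_b\ge\Delta_b/2$ for all $b$. By (5), $\sum_bw_b\Delta_b\le2L(z)\le8H_j$, which suffices if $u\ge1/4$.

Suppose $u<1/4$, and let $w^*$ attain $L_j$. Since $(y-4r)_+^2\ge y_+^2-8ry_+$, every $a\in\mathcal A_j$ satisfies
$$\sum_bw_b^*(z_b-\eta_{ab})_+^2\ge2-8rL_j\ge2(1-2u).$$
So $w^*/(1-2u)$ is feasible for $z$, and $L(z)\le L_j/(1-2u)$. Also $4r\le u\Delta_b$, so $z_b\ge(1-u)\Delta_b$. Therefore
$$\sum_bw_b\Delta_b\le\frac{L_j}{(1-u)(1-2u)}\le(1+12u)L_j\le L_j+24uH_j.\qquad∎$$

### B.2 Concentration

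Draw all rewards in advance, in four independent tables: abstract, pilot, pooled and solo. Let $\mathcal F$ be generated by the first two tables. Define $M$ and all $z_b$ from these tables, even if the horizon ends before they are computed. The pooling decisions, weights and scores are then $\mathcal F$-measurable.

Pooled levels stay below $4\ell\le2n$, and completed solo levels are at most $n$. Indices are therefore computed only at level $0$ or at levels in
$$\mathcal S=\{(1+1/\ell)^i:i=0,1,\dots\}\cap[1,2n).$$
Since $\log(1+1/\ell)\ge1/(\ell+1)$, we have $|\mathcal S|\le(\ell+1)^2+1\le5\ell^2$.

A pooled group has all $z_b\ge4r$, so (5) gives $\sum_bw_b\le2m_j/(4r)^2=m_jp/(16\lambda)$. Thus, on every outcome,
$$\#\{\text{pilot and pooled pulls}\}\le k(p+1+\ell p)\le6k\ell^2.\tag{6}$$

Let $\xi'_j=\sqrt{N_j}(\nu_j-\hat\nu_j)$, or $0$ if $N_j=0$. This variable is 1-subgaussian. For each kind of group and each $s\in\mathcal S$, let
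$$\xi_{a,s}=\frac{\sqrt s\sum_bw_bd_{ab}(\mu_b-\hat\mu_b)}{(\sum_bw_bd_{ab}^2)^{1/2}},$$
where $\hat\mu_b$ averages the first $\lceil sw_b\rceil$ entries of the relevant table. The pooled version is set to $0$ for clusters that fail the pooling test. Given $\mathcal F$, each $\xi_{a,s}$ is 1-subgaussian, because $sw_b^2/\lceil sw_b\rceil\le w_b$.

Let $W_a$ be the maximum of the solo $|\xi_{a,s}|$ over $s\in\mathcal S$. Let $\overline W_j$ be the maximum of the pooled $|\xi_{a,s}|$ over $a\in\mathcal A_j$ and $s\in\mathcal S$.

**Lemma 2.** For $y\ge1$, $\mathbb P\big((\xi'_j)^2+\xi_{a,s}^2>2y\big)\le ye^{1-y}$. Moreover, $\mathbb E[W^2\mid\mathcal F]\le4\lambda$ for $W\in\{W_a,\overline W_j\}$.

*Proof.* Let $\xi$ be 1-subgaussian and $\zeta$ an independent standard Gaussian. For $t\in[0,1)$,
$$\mathbb Ee^{t\xi^2/2}=\mathbb Ee^{\sqrt t\,\xi\zeta}\le\mathbb Ee^{t\zeta^2/2}=(1-t)^{-1/2}.$$
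Apply this to $\xi_{a,s}$ given $\mathcal F$, and then to $\xi'_j$. Markov's inequality with $t=1-1/y$ gives the first claim. For the second, take $t=1/2$. Jensen's inequality gives $\exp(\mathbb E[W^2\mid\mathcal F]/4)\le5\sqrt2\,k\ell^2\le e^\lambda$. ∎

**Lemma 3.** There is an event $\mathcal O$ with $\mathbb P(\mathcal O^c)\le3/n$ on which $V_{\omega(a_1)}\ge\mu^*$, and $U_{a_1}\ge\mu^*$ at every selection.

*Proof.* Put $j=\omega(a_1)$. By (1), $\mu^*-\eta\le\nu_j$ and $\mu^*-\eta_{a_1b}\le\mu_b$ for $b\in\mathcal A_j$. Hence $Z'_j(\mu^*)\le\xi'_j$, and $Z_{a_1}(\mu^*)\le\xi_{a_1,s}$ at level $s\in\mathcal S$.

Let $\mathcal O$ require that $\xi'_j\le\sqrt{2\ell}$, and that $(\xi'_j)^2+\xi_{a_1,s}^2\le\beta$ for all $s\in\mathcal S$ and both kinds of group. Both claims hold on $\mathcal O$. Lemma 2 with $y=\beta/2\le6\ell$ gives
$$\mathbb P(\mathcal O^c)\le\frac1n+2\cdot5\ell^2\cdot\frac{6\ell\,e^{-4}}{n\ell^3}\le\frac3n.\qquad∎$$

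Let $\mathcal E$ be the event that $|\tilde\mu_a-\mu_a|\le r$ for all $a$. It is independent of the abstract table, and $\mathbb P(\mathcal E^c)\le2ke^{-\lambda}=1/(8k\ell^2)$. Put $\mathcal E'=\mathcal E\cap\{V_{\omega(a_1)}\ge\mu^*\}$. This event is $\mathcal F$-measurable and contains $\mathcal E\cap\mathcal O$.

**Lemma 4.** On $\mathcal E'$, every cluster piloted in step 2 has $V_j\ge\mu^*$, and $\Delta_b-4r\le z_b\le\Delta_b$ for all $b$.

*Proof.* Clusters up to and including $\omega(a_1)$ in the order have $V_j\ge\mu^*$. A later cluster is piloted only if $V_j\ge\tilde\mu_{a_1}+r\ge\mu^*$.

Clearly $M\le\mu^*+r$. If $\omega(a_1)$ is piloted in step 2, then $M\ge\mu^*-r$. Otherwise step 2 stopped at a cluster with $M+r>V_j\ge\mu^*$. Thus $|M-\mu^*|\le r$, which gives the bounds on $z_b$. ∎

Define $I_j=\mathbf 1\{V_j\ge\mu^*\}$, $B_j=(\beta-Z'_j(\mu^*)_+^2)_+$ and $\Lambda=\lambda+\sqrt{\ell\lambda}$. Note that $B_j\le\beta\le12\ell$ and $\beta-2\ell\le4\lambda$.

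**Lemma 5.** $\mathbb EI_j\le\pi_j$, and $\mathbb E[I_jB_j]\le(2\ell-N_jg_j^2)_++c\pi_j\Lambda$.

*Proof.* If $N_jg_j=0$, then $\pi_j=1$ and both claims are immediate. Otherwise $Z'_j(\mu^*)=y+\xi'_j$ with $y=g_j\sqrt{N_j}$. Let $v=(y-\sqrt{2\ell})_+$, so that $\pi_j=e^{-v^2/2}$. If $v>0$, then $I_j=1$ requires $\xi'_j\le-v$. This proves the first claim.

The function $\phi(t)=(2\ell-t_+^2)_+$ is nonincreasing and $2\sqrt{2\ell}$-Lipschitz, and $\phi(y-v)=\phi(y)$. Hence
$$I_jB_j\le4\lambda I_j+\phi(y+\xi'_j)\le4\lambda I_j+\phi(y)+2\sqrt{2\ell}\,(-\xi'_j-v)_+.$$
Finally, $\mathbb E(-\xi'_j-v)_+\le\int_v^\infty e^{-t^2/2}\,dt\le2\pi_j$. ∎

### B.3 The finite-time bound

*Proof of Proposition 2.* The abstract pulls cost $C\sum_jN_j$, and $\mathcal O^c$ contributes at most $3\Delta_{\max}$ to the base regret. On $\mathcal O$, every selected arm $a\in\mathcal A_j$ has $U_a\ge\mu^*$. Since $Z'_j$ and $Z_a$ are continuous and nondecreasing, this implies
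$$I_j=1\quad\text{and}\quad Z_a(\mu^*)\le\sqrt{B_j}.\tag{7}$$
Write $\Phi_j(W)=(1+1/\ell)(\sqrt{B_j}+W)^2$. By Lemma 2, for $W\in\{W_a,\overline W_j\}$,
$$\mathbb E[\Phi_j(W)\mid\mathcal F]\le(1+1/\ell)\big(\sqrt{B_j}+2\sqrt\lambda\big)^2\le B_j+c\Lambda.\tag{8}$$
In particular, this conditional expectation is at most $c(\ell+\lambda)$.

*Solo groups.* At level $s\in\mathcal S$ we have $Z_a(\mu^*)=\sqrt s\,\Delta_a+\xi_{a,s}$. By (7), the group of a suboptimal arm advances from level $s$ only if $s\Delta_a^2\le(\sqrt{B_j}+W_a)^2$. Its level never exceeds $1+\Phi_j(W_a)/\Delta_a^2$. On $\mathcal O$, the solo regret of cluster $j$ is therefore at most
$$I_j(2S_j+K_j),\qquad K_j=\sum_{a\in\mathcal A_j:\,\Delta_a>0}\frac{\Phi_j(W_a)}{\Delta_a}.\tag{9}$$

*Pooled groups.* Work on $\mathcal E\cap\mathcal O$. By Lemma 4, $\Delta_b-\eta_{ab}\ge d_{ab}$ whenever $d_{ab}>0$. Feasibility of $w$ gives $\sum_bw_bd_{ab}^2\ge2$, so
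$$Z_a(\mu^*)\ge\sqrt{2s}-\overline W_j\qquad\text{for all }a\in\mathcal A_j.\tag{10}$$
By (7), the level never exceeds $1+\Phi_j(\overline W_j)/2$. By Lemma 1, the pooled regret is at most
$$I_j\Big[S_j+P_j\big(1+\tfrac12\Phi_j(\overline W_j)\big)\Big].\tag{11}$$

*Dissolution.* On $\mathcal E\cap\mathcal O$, (7) and (10) show that dissolution requires $\sqrt\beta+\overline W_j\ge2\sqrt\ell$. It therefore requires the event
$$\mathcal J_j=\{\overline W_j+2\sqrt\lambda\ge(2-\sqrt2)\sqrt\ell\}.$$
Lemma 2 and Markov's inequality give $\mathbb P(\mathcal J_j\mid\mathcal F)\le c\min\{1,\lambda/\ell\}$. The pooled and solo tables are independent given $\mathcal F$, so
$$\mathbb E[\mathbf 1_{\mathcal J_j}K_j\mid\mathcal F]\le c\min\{1,\lambda/\ell\}\,H_j(\ell+\lambda)\le cH_j\lambda.\tag{12}$$

*Regret on $\mathcal E\cap\mathcal O$.* By Lemma 4 and (7), piloting cluster $j$ costs at most $I_jpS_j$. If the cluster fails the pooling test, use (8), (9) and the inequality $2H_j\le P_j$, which holds on $\mathcal E'$ by Lemmas 1 and 4. If it passes, use (8), (9), (11) and (12). In both cases, the conditional expectation given $\mathcal F$ of its regret on $\mathcal E\cap\mathcal O$ is at most
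$$I_j\big[(p+3)S_j+\tfrac12P_jB_j+cH_j\Lambda\big].$$
By Lemma 5, the expectation of this is at most
$$P_j(\ell-N_jg_j^2/2)_++c\pi_j(\ell^{2/3}S_j+H_j\Lambda).$$
The first term is nonzero only if $\pi_j=1$. So replacing $P_j$ by $L_j$ costs at most $c\pi_j\ell H_j\min\{1,rH_j\}$.

*Regret on $\mathcal E^c\cap\mathcal O$.* By (6), pilot and pooled pulls contribute at most $6k\ell^2\,\mathbb P(\mathcal E^c)\Delta_{\max}\le\Delta_{\max}$. By (8), (9) and the independence of $I_j$ and $\mathcal E$, the solo groups of cluster $j$ contribute at most
$$\pi_j\,\mathbb P(\mathcal E^c)\big(2S_j+cH_j(\ell+\lambda)\big)\le c\pi_jQ_j.$$
Adding the contributions proves the proposition. ∎

### B.4 The exact constants

We use Lemma 1 of Kaufmann et al. (2016). Consider two bandits with mutually absolutely continuous arm distributions, and a policy run until an almost surely finite stopping time. Let $T_i$ count the pulls of arm $i$, and let $\mathrm{KL}_i$ be the divergence of its first distribution from its second. For any event $A$ determined at the stopping time,
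$$\sum_i\mathbb E[T_i]\,\mathrm{KL}_i\ge\mathrm{kl}\big(\mathbb P(A),\overline{\mathbb P}(A)\big)\ge\mathbb P(A)\log\frac1{\overline{\mathbb P}(A)}-\log2,\tag{13}$$
where $\mathrm{kl}$ is the binary relative entropy. We apply this to all $k+k'$ arms at time $n'+n$. Let $x_j^{(n)}$ be the expected number of pulls of abstract arm $j$, divided by $\ell$.

**Lemma 6.** Fix a consistent policy and a Gaussian instance. If $x^{(n)}\to x\in[0,\infty)^{k'}$ along a sequence of horizons, then $\liminf\mathcal R_n/\ell\ge F(x;\mu,\nu)$ along that sequence.

*Proof.* We may assume that the lower limit is finite. Pass to a subsequence attaining it on which $\mathbb E[T_b]/\ell\to w_b$ for every suboptimal base arm $b$. Set $w_b=0$ for optimal arms.

Fix a suboptimal $a\in\mathcal A_j$ and $t\in(0,2\eta]$. Change cluster $j$ alone, by setting
$$\bar\nu_j=\max\{\nu_j,\ \mu^*+t-\eta\},\qquad\bar\mu_b=\max\{\mu_b,\ \mu^*+t-\eta_{ab}\}\quad(b\in\mathcal A_j).$$
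Condition (1) still holds, since $|\bar\mu_b-\bar\nu_j|\le\max\{|\mu_b-\nu_j|,|\eta-\eta_{ab}|\}=\eta$. Arm $a$ now beats every other arm by at least $t$, and the originally optimal arms are unchanged.

Let $A=\{T_a\le n/2\}$. Consistency and Markov's inequality give $\mathbb P(A)\to1$ and $\overline{\mathbb P}(A)\le n^{-1+o(1)}$. Divide (13) by $\ell$, pass to the limit, and then let $t\downarrow0$. This yields
$$x_jg_j^2+\sum_{b\in\mathcal A_j}w_b(\Delta_b-\eta_{ab})_+^2\ge2.$$
If $h=1-x_jg_j^2/2$ is positive, then $w/h$ is feasible in the program defining $L_j$. Hence $\sum_{b\in\mathcal A_j}w_b\Delta_b\ge L_jh_+$. Sum over $j$ and add $C\sum_jx_j$. ∎

*Proof of Proposition 3.* (a) Let $\tilde x_j=\min\{X_j(\tilde\nu),\ell\}$. Applying Proposition 2 conditionally on $\tilde\nu$ gives
$$\mathcal R_n\le Ck'(p+1)+\ell\,\mathbb EF(\tilde x;\mu,\nu)+o(\ell).$$
We have $\|\tilde\nu-\nu\|_\infty\le\ell^{-1/6}$ except with probability at most $2k'e^{-\ell^{1/3}/2}$. Continuity of $X$ and the bound $\tilde x_j\le\ell$ then give $\mathbb E|\tilde x_j-X_j(\nu)|\to0$. Since $F$ is Lipschitz in $x$, the upper bound follows. The policy is thus consistent and has $x^{(n)}\to X(\nu)$, so Lemma 6 gives equality on Gaussian instances.

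(b) All abstract pulls precede all base pulls, so $x^{(n)}$ depends on $\nu$ but not on $\mu$. If it has a subsequence converging to a finite $x$, apply Lemma 6 along this one subsequence for every $\mu$. Otherwise $\sum_jx_j^{(n)}\to\infty$. Then $\mathcal R_n/\ell\to\infty$ for every $\mu$, and any $x$ will do. ∎

### B.5 The two plans

Write $f_j(x)=Cx+L_j(1-xg_j^2/2)_+$ for $x\ge0$. This function is convex, with minimum $f_j^*=\min\{L_j,2C/g_j^2\}$.

*Proof of Proposition 4.* The plan is continuous, so by Proposition 3(a) it suffices to bound each $f_j(X_j)$. Recall that $g_j\ge\delta_j$.

- If $\delta_j=0$, then $f_j(X_j)=L_j$.
- If $\delta_j\ge C/m_j$, then $X_j=2/\delta_j^2$ and $f_j(X_j)=2C/\delta_j^2$.
- If $0<\delta_j<C/m_j$, then $X_j\in[0,2/\delta_j^2]$. Proposition 1 gives $f_j(0)\le2m_j/\delta_j\le2C/\delta_j^2=f_j(2/\delta_j^2)$. By convexity, $f_j(X_j)\le2C/\delta_j^2$. ∎

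*Proof of Proposition 5.* Dividing $\mu,\nu,C,\eta$ by $\eta$ and multiplying $x$ by $\eta^2$ multiplies both $F$ and $F^*$ by $\eta$. We may therefore take $\eta=1$ and $C=\kappa$.

(a) Write $D=\Delta'_j$, and define
$$x^{\rm near}(D)=\frac2{\gamma^2}\min\Big\{1,\frac D\gamma\Big\}\mathbf 1\{\gamma\le1\},\qquad x^{\rm far}(D)=\frac{2\min\{1,D/\kappa\}}{(D-2)^2}.$$
Let $X_j$ equal $x^{\rm near}$ for $D\le6$, equal $x^{\rm far}$ for $D\ge8$, and equal $\frac{8-D}2x^{\rm near}+\frac{D-6}2x^{\rm far}$ in between. This plan is continuous.

*Suppose $D\ge6$.* Proposition 1 gives $D-2\le g_j\le D$ and $\frac3{2D}\le L_j\le\frac{12}D$. Hence $f_j^*\ge\frac32\min\{1/D,\kappa/D^2\}$. If $\kappa\le D$, then $f_j(x^{\rm far})=2\kappa/(D-2)^2\le4.5\kappa/D^2$. If $\kappa>D$, then $f_j(x^{\rm far})\le4.5/D+12/D$. In both cases $f_j(x^{\rm far})\le11f_j^*$.

*Suppose $D\le8$ and $\mathcal A_j$ contains a suboptimal arm.* Proposition 1 gives $L_j\ge1/5$ and $g_j\le8$, so
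$$f_j^*\ge\min\{1,\kappa\}/32.\tag{14}$$
The identity $\max\{1,\kappa\}/\gamma^2=m\gamma/\kappa$ gives
$$\kappa\,x^{\rm near}\le2\min\{1,\kappa\}\,\Gamma.\tag{15}$$
The second term of $f_j(x^{\rm near})$ vanishes if $\gamma\le1$ and $g_j\ge\gamma$, because then $D\ge\gamma$. In every other case $g_j\le8\min\{1,\gamma\}$. Since $L_jg_j\le2m$, we then have
$$L_j=f_j^*\max\Big\{1,\frac{L_jg_j^2}{2\kappa}\Big\}\le f_j^*\max\Big\{1,\frac{mg_j}\kappa\Big\}\le8\Gamma f_j^*.$$
Together with (14) and (15), this gives $f_j(x^{\rm near})\le72\Gamma f_j^*$.

By convexity, $f_j(X_j)\le72\Gamma f_j^*$ for every cluster containing a suboptimal arm. The only other possible cluster is $\{a_1\}$, which has $L_j=0$ and $D\le2$. If its $D$ is zero, it costs nothing. Otherwise some different cluster $i$ has $\Delta'_i=0$, and (14) and (15) bound the cost of $\{a_1\}$ by $64\Gamma f_i^*$. Hence $F(X(\nu);\mu,\nu)\le136\,\Gamma F^*$, and Proposition 3(a) applies.

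(b) Let $\mathcal A_1=\{a_1\}$, $|\mathcal A_2|=m$ and $\nu=(0,-2)$. Take $x$ from Proposition 3(b), and put $t=\min\{1,\gamma\}$.

If $x_2\le t^{-2}$, give $a_1$ mean $t-1$ and all other arms mean $-1$. Then $g_2=t$ and $L_2=2m/t$. So $F\ge m/t$ and $F^*\le2\kappa/t^2$, whence $F/F^*\ge mt/(2\kappa)$.

If $x_2>t^{-2}$, give $a_1$ mean $1$ and all other arms mean $-3$. Then $g_2=2$ and $L_2\le2$. So $F\ge\kappa/t^2$ and $F^*\le2\min\{1,\kappa\}$, whence
$$\frac F{F^*}\ge\frac{\max\{1,\kappa\}}{2\gamma^2}=\frac{m\gamma}{2\kappa}\ge\frac{mt}{2\kappa}.$$

In both cases $F^*>0$ and $F/F^*\ge\max\{1,(\Gamma-1)/2\}\ge\Gamma/3$. ∎

### B.6 The unreliable error bound

*Proof of Proposition 6.* (a) Give each base arm an additional reward table. After $T$ pulls from this table, the arm's *guard index* is their average plus $\sqrt{2\log(n^\theta T^2)/T}$. It is $\infty$ when $T=0$. In step 3, if the largest guard index exceeds every $U_a$, make one guard pull of the corresponding arm instead.

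Consider any event on which every index acted upon is at least $\mu^*$. Fix a suboptimal arm $a$ and $\varepsilon\in(0,1/2)$, and put $T_0=\lceil2\theta\ell/((1-2\varepsilon)\Delta_a)^2\rceil$. For large $n$, the guard bonus is at most $(1-\varepsilon)\Delta_a$ for all $T\ge T_0$. The expected number of guard pulls of $a$ on this event is therefore at most
$$T_0+\sum_{T\ge1}e^{-T\varepsilon^2\Delta_a^2/2}.$$
Since $\varepsilon$ is arbitrary, guard pulls on this event cost at most $(2\theta H+o(1))\ell$.

If (1) holds, $\mathcal O$ is such an event. The proof of Proposition 2 uses the selection rule only through (7), which remains true. Adding the guard cost to the argument for Proposition 3(a) gives the logarithmic bound.

Whether or not (1) holds, the guard index of $a_1$ always stays at least $\mu^*$, except with probability at most $\sum_{T\ge1}n^{-\theta}T^{-2}\le2n^{-\theta}$. The exception costs $O(n^{1-\theta})$. Outside it, (7) holds. The bounds (6), (8) and (9) then apply, as they do not use (1). With the guard pulls and the abstract pulls, they give a further regret of $O(\ell^2)$.

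(b) The bound by $F$ is Proposition 3(b). For the other bound, raise the mean of a single suboptimal arm $a$ to $\mu^*+t$, where $t>0$. For $A=\{T_a\le n/2\}$ we have $\mathbb P(A)\to1$ and $\overline{\mathbb P}(A)=O(n^{-\theta})$. By (13), $\liminf\mathbb E[T_a]/\ell\ge2\theta/(\Delta_a+t)^2$. Let $t\downarrow0$, multiply by $\Delta_a$ and sum over $a$. ∎

## C Limitations of AP-UCB

The optimality statements and the comparison with AT-UCB concern the coefficient of $\log n$. Proposition 2 holds for every $n\ge3$, but its remainder can dominate at short horizons, and we do not claim that it is below (2) for every $n$. The remainder is also larger, by a factor $\sqrt{\log\log n}$, than that of Prevost et al. (2025) in their special case.

The lower bounds are for Gaussian rewards, and other reward families may permit smaller constants. The constants $3$ and $136$ in Proposition 5 are not optimized. Finally, AP-UCB needs the horizon, and it uses the abstraction only through (1). Knowledge of the causal graphs could allow lower regret.
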